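# The Cost of Removing the Third Interval in the One-Dimensional SOM with a Reduced Width Neighbourhood

Claude

*Autonomous unpublished manuscript*

**Abstract**

Flanagan's proof of self-organisation for the one dimensional SOM with a reduced width neighbourhood uses three input intervals, where the full width case uses two. For an input with a density the third interval can be removed without losing probability one organisation. We determine what this costs. Fix $N$ neurons, a constant gain and a neighbourhood function which decreases strictly up to its width $W$. Let the input be uniform on two intervals of width $\gamma\to0$ at the ends of $[0,1]$. The mean time to organise stays bounded if $N\le W+2$. If $W+3\le N\le 2W+1$ it is $\gamma^{-\theta+o(1)}$, both in the worst case and from independent uniform initial weights. The exponent $\theta>0$ is determined by moment equations, and has a closed form when $N=W+3$. In the same range, a central third interval of probability $\gamma^\lambda$, $\lambda>0$, changes the exponent to $\min(\lambda,\theta)$. For any $W$ and input uniform on $K\ge2$ separated intervals, a worst case power law lower bound holds once $N\ge (K-1)(W+1)+2$.

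## 1 Introduction

Probability one organisation of Kohonen's one dimensional Self-Organising Map (SOM) [11] was proved in [2] and extended in [1], [5], [12]. For a constant gain, a decreasing neighbourhood function and an input without atoms, the time to organise has an exponential moment [3, Theorem 1]. The effect of the neighbourhood function on this time, for uniform input, was examined in [4].

A second line of work asks how little of the input is really used. Two narrow, separated intervals suffice when every neuron is updated at each step [6]. For a width greater than half the number of neurons, Flanagan [7] adds a third interval between them. Further sufficient conditions on the support appear in [8], [9].

Two intervals carrying a density always contain three smaller ones, so for such inputs no qualitative statement can show that the third interval matters. We show that it matters quantitatively, and find, up to a factor $\gamma^{o(1)}$, how much probability it must carry to be of use. We know of no earlier lower bound on the time to organise in terms of the width of the intervals. The use of repeated inputs to contract and then spread the weights comes from [6], [7]. Obtaining a power law from a moment equation is familiar from random recursions [10].

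The weights are $\mathbf X=(x_1,\ldots,x_N)\in[0,1]^N$, with $N\ge2$, and the inputs $\omega(t)$ are independent and identically distributed. The winner $v(t)$ is a neuron nearest to $\omega(t)$, ties being broken by any fixed rule, and

$$x_i(t+1)=x_i(t)+\alpha h(|i-v(t)|)\,(\omega(t)-x_i(t)).\tag{1}$$

We assume $0<\alpha<1$, $W\ge1$, $1=h(0)>h(1)>\cdots>h(W)>0$, and $h(k)=0$ for $k>W$. Put

$$a_k=\alpha h(k),\qquad c_k=1-a_k,\qquad \phi=\min_{0\le k\le W}(a_k-a_{k+1}),\qquad \beta=a_W/2 .$$

Writing $\alpha_i=a_{|i-v|}$, one step changes $\Delta=x_j-x_i$ into

$$(1-\alpha_j)\Delta+(\alpha_j-\alpha_i)(\omega-x_i)=(1-\alpha_i)\Delta+(\alpha_i-\alpha_j)(x_j-\omega).\tag{2}$$

Thus for $i<j$ the inequality $x_i<x_j$ survives if $v\ge j$ and $\omega\ge x_i$, or if $v\le i$ and $\omega\le x_j$.

Throughout, "monotone" means strictly monotone, $\gamma$ is sufficiently small and $\ell=\lceil\log^2(1/\gamma)\rceil$. The positive constants $C,\delta$ may change from line to line. They do not depend on $\gamma$, the initial state or the tie rule.

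Section 2 states the theorems, Sections 3 and 4 prove them, and the Appendix contains the propositions about a single interval.

## 2 Theorems for the Time to Self-Organise

Let $A$ be the set of monotone configurations, which is absorbing by (2), and let $\tau_A$ be its first entry time.

A *unit SOM* follows (1) with weights in $[0,\infty)$ and inputs uniform on $[0,1]$. Call a group of neurons *autonomous* if it wins all the inputs of one interval and is moved by no others. After rescaling, such a group is a unit SOM.

For a unit SOM with $p$ neurons put

$$Z_n=\prod_{t<n}c_{p+1-v(t)} .$$

This is the contraction which $n$ inputs would apply to a distant neuron numbered $p+1$. For $p\le W$ and $s\ge0$ define

$$\Lambda_p(s)=\lim_{n\to\infty}\frac1n\log\sup_y E_yZ_n^{-s},$$

where $y$ ranges over monotone initial states in $[0,1]^p$. The limit exists by submultiplicativity. We have $\Lambda_p(0)=0$, and all slopes of $\Lambda_p$ lie between $\log(1/c_p)$ and $\log(1/c_1)$. Hence there is a unique $\theta_p$ with $\Lambda_p(\theta_p)=\log2$, and

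$$\theta_1=\frac{\log 2}{-\log(1-\alpha h(1))}\ \le\ \theta_p\ \le\ \frac{\log 2}{-\log(1-\alpha h(p))}.\tag{3}$$

Fix $0<\kappa\le1/2$ and $0<\lambda\le\infty$, and let $\epsilon=\gamma^\lambda$, with $\gamma^\infty=0$. The input is of one of three kinds.

- With probability $(1-\epsilon)/2$ it is *left*, that is, uniform on $I_0=[0,\gamma]$.
- With probability $(1-\epsilon)/2$ it is *right*, that is, uniform on $I_1=[1-\gamma,1]$.
- With probability $\epsilon$ it is *central*, with an arbitrary distribution on $[\kappa,1-\kappa]$.

**Theorem 1** *(i) Let $W+3\le N\le2W+1$ and*

$$\theta=\max\{\min(\theta_p,\theta_r):\ p,r\ge1,\ p+r=N-W\}.$$

*Then, as $\gamma\to0$,*

$$\sup_xE_x\tau_A=\gamma^{-\min(\lambda,\theta)+o(1)}.$$

*The same formula holds for $E\tau_A$ when the initial weights are independent and uniform on $[0,1]$.*

*(ii) If $N\le W+2$, then $\sup_xE_x\tau_A$ stays bounded.*

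**Proof :** Lemma 1 gives the lower bound in (i) on a fixed open set of initial states. Lemma 7 gives the upper bound for all initial states. Part (ii) is contained in Lemma 3. □

The two parts together cover every width considered in [7]. For $N=W+3$ we have $\theta=\theta_1$. For example, $N=7$, $W=4$ and $\alpha h(1)=0.09$ give $\theta\approx7.35$.

**Theorem 2** *Let the input be uniform on a union of $K\ge2$ intervals of width $\gamma$, at mutual distances at least $\kappa$. Let $W\ge1$, $N\ge(K-1)(W+1)+2$ and $0<s<\theta_1$. On a non-empty open set of initial states, depending on the intervals,*

$$\Pr(\tau_A\le T)\le CT\gamma^s\qquad\text{for all }T\ge1 .$$

*In particular $\sup_xE_x\tau_A\ge\gamma^{-\theta_1+o(1)}$.*

**Proof :** The initial states are constructed in Lemma 2. □

The case $K=2$, $N=W+3$, $W\ge2$ shows that $\theta_1$ cannot be increased in this statement.

The idea is the following. Each interval captures a group of neurons, and exactly $W$ *middle* neurons remain stretched between neighbouring groups. The groups do not interact, so one may be ordered the wrong way round. Repair requires a middle neuron to win. To do so it must come within $O(\gamma)$ of an interval, while the opposite group keeps pulling it back. Essentially the only way is a run of order $\log(1/\gamma)$ inputs from one side. The alternative is to wait for a central input.

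## 3 Proving the Lower Bounds

We use the following consequences of (1), and their counterparts with the two ends exchanged.

- One step multiplies the distance from a weight to $0$ by at least $c_0$.
- A neuron just moved by a right input has weight at least $\beta$.
- A neuron moved by $k$ left inputs, and by no others meanwhile, has weight at most $\gamma+c_W^k$.
- If some weight is at most $2\gamma$, so is the weight of the winner of a left input. Otherwise that winner is leftmost, and is strictly leftmost after the update.

Say that $u$ *holds* $0$ if $x_u\le2\gamma$, or if $x_u<1-\gamma$ and $u$ is strictly leftmost. The winner of a left input holds $0$ after the update. A neuron continues to hold $0$ under left inputs, and under right inputs which do not move it. While $u$ holds $0$, each left input is won by $u$ or by a neuron of weight at most $2\gamma$. Holding $1$ is defined symmetrically.

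**Proposition 1** *At each step let a fair coin decide which of two independent unit SOMs receives an input. The first has $p$ neurons and generates the product $Z$. The second has at most $N$ neurons and increasing weights.*

*(a) The probability that $Z$ falls to $z$ or below before the leftmost neuron of the second SOM wins is at most $Cz^s$, for $0<s<\theta_1$. If $p\le W$ and the first SOM is monotone in $[0,1]$, this holds for $0<s<\theta_p$.*

*(b) Let $p\le W$, let the first SOM be monotone in $[0,1]$, and let $s>\theta_p$. With probability at least $\delta\gamma^s$, $Z$ falls to $\gamma$ or below within $C\log(1/\gamma)$ steps, all given to the first SOM.*

**Proof :** (a) In either case $EZ_n^{-s}\le C(2\rho)^n$ for some $\rho<1$. Choose $\xi>0$ with $\rho+\xi<1$. By Proposition 2, the leftmost neuron of the second SOM loses its first $k$ inputs with probability at most $C(2\xi)^k$. Sum over the numbers $n,k$ of inputs received by the two SOMs and use Markov's inequality. This gives the bound

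$$Cz^s\sum_{n,k\ge0}\binom{n+k}{k}2^{-n-k}(2\rho)^n(2\xi)^k=\frac{Cz^s}{1-\rho-\xi}.$$

(b) By Proposition 3 there is an $n$ with $2^{-n}\inf_yE_yZ_n^{-s}\ge2$. Let $M_k=2^{-k}Z_{kn}^{-s}$ if the first $kn$ steps all go to the first SOM, and $M_k=0$ otherwise. This is a submartingale with $M_0=1$.

Let $\sigma$ be the first $k$ with $M_k>0$ and $Z_{kn}\le\gamma$. Since $Z_{\sigma n}\ge c_1^n\gamma$, optional stopping gives

$$1\le(c_1^n\gamma)^{-s}\Pr(\sigma\le k)+2^{-k}\gamma^{-s}.$$

Take $k=\lceil s\log_2(1/\gamma)\rceil+1$. □

**Lemma 1** *In the setting of Theorem 1(i) there is a non-empty open set $U$, independent of $\gamma$, such that $\Pr(\tau_A\le\gamma^{-s})\to0$ uniformly on $U$ whenever $0<s<\min(\lambda,\theta)$.*

**Proof :** A central input occurs by time $\gamma^{-s}$ with probability $o(1)$, so assume $\epsilon=0$. Choose $p,r$ attaining $\theta$, put $q=p+W+1$, and define $U$ by

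$$\tfrac14<x_p<\cdots<x_1<x_{p+1}<\cdots<x_{q-1}<x_N<\cdots<x_q<\tfrac34 .$$

Let $\sigma$ be the first time that one of the middle neurons $p+1,\ldots,q-1$ is within $2\gamma$ of $0$ or $1$.

By induction, until $\sigma$ neuron $p$ holds $0$, neuron $q$ holds $1$, and the groups $\{1,\ldots,p\}$ and $\{q,\ldots,N\}$ are autonomous. Indeed, the second group then stays above $1/4$, so left inputs are won in the first group and do not move the second. The same applies with the sides exchanged. Both groups stay decreasing, one has at least two neurons, and $x_p<x_q$. Hence $\tau_A\ge\sigma$.

Suppose $x_j(\sigma)\le2\gamma$ for a middle neuron $j$. Let $t$ be the time just after the last win of $q$, or $0$ if there was none. Then $x_j(t)\ge\min(\beta,1/4)$. A left input with winner $v$ multiplies $x_j$ by at least $c_{j-v}\ge c_{p+1-v}$. A right input leaves it at least $\min(x_j,1-\gamma)$. So the product $Z$, started at time $t$, falls to $C\gamma$ before $q$ wins again.

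Let the two groups run autonomously for all time, and apply Proposition 1(a) at each fixed $t$, using the coordinates $(1-x)/\gamma$ for the second group. The event just described always has conditional probability at most $C\gamma^{\theta_1/2}$. If the first group is in $I_0$ at time $t$, the bound improves to $C\gamma^{s'}$, where we fix $s<s'<\theta$.

After $C\log(1/\gamma)$ left inputs the first group is in $[0,2\gamma]$. A bounded run of inputs in $[0,\gamma/2]$ then puts it in $I_0$ for good. This happens by time $\ell$ with probability $1-o(1)$. Treating the other end in the same way,

$$\Pr(\sigma\le\gamma^{-s})\le o(1)+C\ell\gamma^{\theta_1/2}+C\gamma^{s'-s}\to0.\qquad\square$$

**Lemma 2** *In the setting of Theorem 2, divide the neurons into $K$ non-empty consecutive groups separated by blocks of $W$ neurons, the first group having at least two. Place group $i$ monotonically inside the $i$-th interval from the left, with the first group decreasing. Place each block in the middle third of the corresponding gap. Then $\Pr(\tau_A\le T)\le CT\gamma^s$.*

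**Proof :** The condition on $N$ allows this division. Let $\sigma$ be the first time a block neuron is within $\gamma$ of an interval. Until then the groups are autonomous, and each block is moved only by inputs from its two adjacent intervals. So $\tau_A\ge\sigma$.

Take a neuron between groups $i$ and $i+1$, and let $d$ be its distance from the left end of interval $i$. Initially $d\ge\kappa/3$, and $d\ge a_W\kappa$ after each win of the first neuron of group $i+1$. Inputs in interval $i$ multiply $d$ by at least the corresponding factor of $Z$. Inputs in interval $i+1$ leave it at least $\min(d,\kappa)$.

The first neuron of group $i+1$ is the leftmost of its group, after reflecting its interval if necessary. Ignore inputs in the other intervals and apply Proposition 1(a) at each starting time before $T$. It follows that $d$ reaches $2\gamma$ by time $T$ with probability at most $CT\gamma^s$. Sum over the blocks and the two directions. □

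## 4 Proving the Upper Bound

The first step is to separate the winners of the two sides.

**Lemma 3** *There is a constant $k$ with the following property. Present one left input, then $k$ right, $k$ left, $k$ right and one left. If $N\ge W+2$, then at some change of side the two consecutive winners are more than $W$ apart. Moreover, if $N\le W+2$ then $\sup_xE_x\tau_A\le C$.*

**Proof :** Put $\eta=c_W^k+\gamma$. Take $k$ so large that, for small $\gamma$, we have $\eta<1/4$ and $c_i^k+\gamma<(1-\eta)c_{i+1}^k$ for $0\le i\le W$. Suppose that at each of the first three changes of side the winners are within $W$ of each other.

The first right winner has just been moved by a left input, so its weight is at most $1-\beta$. It is therefore rightmost. All weights stay below $1-2\gamma$ during its run, so it wins the whole run.

The next winner $u$ was moved $k$ times, so it has weight at least $1-\eta$. Hence it is leftmost, all weights are at least $1-\eta$, and $u$ wins its whole run. Afterwards

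$$(1-\eta)c_{|j-u|}^k\le x_j\le c_{|j-u|}^k+\gamma\qquad\text{for all }j.\tag{4}$$

The next winner $v$ has weight at most $\eta$ and is rightmost. By (4) it is a neuron farthest from $u$, so $v\in\{1,N\}$. It also wins its whole run, after which (4) holds with $1-x_j$ and $v$ in place of $x_j$ and $u$. The weights are now organised. If $N\ge W+2$, the neuron at the other end is still at most $\eta$, while those within $W$ of $v$ are at least $1-\eta$. The final winner is then more than $W$ from $v$, which proves the first claim.

If $N\le W+1$ our supposition is automatic, so the sequence organises the weights. If $N=W+2$ the separated winners are $1$ and $N$. Say $1$ won the left input. Then $1$ holds $0$ and $x_j\ge c_0\beta$ for $j\ge2$. A further fixed number $k'$ of left inputs are all won by $1$. They give $x_j\le c_{j-1}^{k'}+\gamma$ for all $j$, and $x_j\ge c_0\beta c_{j-1}^{k'}$ for $j\ge2$. This is an increasing state when $k'$ is large.

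In both cases $A$ is reached from every state in bounded time with probability at least $\delta$, and the Markov property bounds the mean. □

From now on $W+3\le N\le2W+1$, and $L\ge3$ is the constant of Proposition 6.

**Definition 1** *For $1\le p<N-W$ put $q=p+W+1$. The set $S_p$ consists of the states in which $x_1,\ldots,x_p$ are monotone in $I_0$, $x_q,\ldots,x_N$ are monotone in $I_1$, and*

$$L\gamma<x_{p+1}<\cdots<x_{q-1}<1-L\gamma .$$

*For $W+1\le m<N$, the set $D_m$ consists of the states in which $x_1<\cdots<x_m<1-L\gamma$ and $x_{m+1},\ldots,x_N$ are monotone in $I_1$.*

Each of the groups required to lie in $I_0$ or $I_1$ has at most $W$ neurons. The *mirror image* of a state is obtained by reversing the indices and replacing each weight $x$ by $1-x$.

**Lemma 4** *From any state, with probability at least $\delta$, within $C\ell$ steps and with no central input, $\mathbf X$ enters some $S_p$, up to reversal of the indices.*

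**Proof :** We may assume $\epsilon=0$. Use Lemma 3, and restart the clock just after the two separated wins. Reversing the indices if necessary, the left winner $u$ and the right winner $v$ satisfy $v-u>W$. Then $u$ holds $0$ and $v$ holds $1$. Since $N\le2W+1$, we have $x_j\le1-c_0\beta$ for all $j\le u+W$, and $x_j\ge c_0\beta$ for all $j\ge v-W$.

*The two sides stay apart.* Let $p(t)$ be the largest left winner so far, counting $u$, and $q(t)$ the smallest right winner, counting $v$. Let $\zeta$ be the first time that

$$x_j\le\sqrt\gamma\ \text{ for some }j\ge q(t)-W,\qquad\text{or}\qquad x_j\ge1-\sqrt\gamma\ \text{ for some }j\le p(t)+W.$$

Up to $\zeta$, neuron $p(t)$ holds $0$, neuron $q(t)$ holds $1$, and $q(t)-p(t)>W$. This follows by induction, because a left winner is $p(t)$ or has weight at most $2\gamma$, and in either case its index is below $q(t)-W$. Right winners are treated symmetrically.

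Call a left input a *record* if its winner is at least $p(t)$. From any time before $\zeta$, a record occurs within a bounded number of steps with probability at least $\delta$. If $x_{p(t)}>2\gamma$ the next left input will do, and otherwise Proposition 5(b) applies.

After a record, all neurons up to the new $p(t)+W$ have weight at most $1-\beta$. The second condition defining $\zeta$ therefore requires $\delta\log(1/\gamma)$ consecutive steps without a record. The first condition is symmetric. A union bound gives $\Pr(\zeta\le N\ell)\le C\ell\gamma^\delta\to0$.

*The groups form.* Divide $[0,N\ell]$ into $N$ windows of length $\ell$. With probability $1-o(1)$ we have $\zeta>N\ell$, and every window has at least $\ell/3$ inputs from each side. The pair $(p(t),q(t))$ changes fewer than $N$ times, so it is constant in some window. Let $q$ be the value of $q(t)$ there, and now put $p=q-W-1$.

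In that window neurons $1,\ldots,p$ are moved by every left input and no right input. The reverse holds for $q,\ldots,N$. At its end,

$$x_j\le2\gamma\ \ (j\le p),\qquad x_j>\sqrt\gamma\ \ (j>p),\qquad x_j\ge1-2\gamma\ \ (j\ge q).$$

Stop at the first state of this form. Apply Proposition 5(b) with last winner $p$, which also puts all the middle neurons at or below $1-\beta$. Then apply its mirror image with last winner $q$. The groups are now monotone in their intervals. For any further bounded number of steps the middle neurons stay at distance at least $\delta\sqrt\gamma$ from $0$ and $1$, and the groups are autonomous.

*The middle is ordered.* Apply Proposition 5(b) $k$ more times with last winner $p$, and then its mirror image once with last winner $q$. Let $\Delta=x_{i+1}-x_i$ for two middle neurons. By (2), each step multiplies $\Delta$ by a factor in $(0,1]$ and adds a non-negative term. After the $k$ wins of $p$ we have $\Delta\ge-c_W^k$ and $x_i\le\gamma+c_W^k\le1/2$.

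The right run has at most $n_1$ steps, so its last step adds at least $\phi(c_0^{n_1}/2-\gamma)$. For a large constant $k$ this makes $\Delta>0$, and the state is in $S_p$. □

**Lemma 5** *Let the state be in $D_m$. A left input with winner $v$ leads to $A$ or to $D_{m'}$, where $m'=\max(m,v+W)$. A right input preserves the conditions defining $D_m$, except that it may put $1-x_m$ in $(c_0L\gamma,L\gamma]$.*

**Proof :** A left input has a winner $v\le m$, so (2) preserves $x_1<\cdots<x_{m+1}$. For $m<i\le v+W$ with $i<N$, the new value of $x_{i+1}-x_i$ is at least $\phi(1-2\gamma)-\gamma>0$. Every moved weight is at most $1-\beta$ afterwards.

A right input is won by one of $m+1,\ldots,N$. These stay monotone in $I_1$, and (2) preserves $x_1<\cdots<x_m$. □

**Lemma 6** *Let $s>\min(\lambda,\theta)$ and $\mathbf X(0)\in S_p$. With probability at least $\delta$, within $C\gamma^{-s}$ steps $\mathbf X$ enters $A$, or some $D_m$ with $m\ge q$, or the mirror image of some $D_m$. If initially $x_1<\cdots<x_p$, the third alternative can be omitted.*

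**Proof :** Say that *contact* occurs when $x_{p+1}\le L\gamma$ or $x_{q-1}\ge1-L\gamma$. Until contact or a central input, the groups are autonomous and, by (2), the state stays in $S_p$.

We first show that with probability at least $\delta$ this period ends by time $\gamma^{-s}$, either in contact or in a central input won by a middle neuron.

Suppose $\theta<\lambda$. We may assume $s<\lambda$, so that central inputs can be neglected, and by symmetry that $\theta_p\le\theta$. Fix $\theta<s'<s$. A run of left inputs with $Z\le\gamma$ would give $x_{p+1}\le2\gamma$, so it forces contact. By Proposition 1(b), each successive period of $C\log(1/\gamma)$ steps produces contact with conditional probability at least $\delta\gamma^{s'}$. Contact thus occurs by time $\gamma^{-s}$ with probability $1-o(1)$.

Suppose $\lambda\le\theta$. By symmetry assume that at least half of the central distribution lies in $[\kappa,1/2]$. Fix $k$ with $c_W^k<\kappa/2$. With probability at least $\delta$ the first central input $\omega$ arrives by time $\gamma^{-s}$, lies in $[\kappa,1/2]$, and directly follows $k$ left inputs. If there has been no contact, then $L\gamma<x_{p+1}<\kappa\le\omega$ at that moment. Neuron $p+1$ is nearer to $\omega$ than either group is, so a middle neuron wins.

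It remains to treat the possible endings.

*A central input with a middle winner $w$.* The moved neurons are $l=\max(1,w-W),\ldots,m=\min(N,w+W)$, with $l\le p$ and $m\ge q$. The inequalities $x_p<\cdots<x_q$ survive. Two consecutive moved neurons in the same group acquire a difference of at least $\phi(\kappa-\gamma)-\gamma>0$. So

$$a_W\kappa\le x_l<\cdots<x_m\le1-a_W\kappa .$$

Since $N\le2W+1$, either $l=1$ or $m=N$, which gives one of the three alternatives. If the first group was increasing, we obtain one of the first two.

*Contact at $0$, with the first group increasing.* This includes $p=1$. The state is in $D_{q-1}$. Present $k$ inputs in $[0,\gamma/4]$, where $Lc_W^k\le1/4$, followed by one in $[\gamma/2,\gamma]$. If the first $k$ winners are at most $p$, then $x_p<x_{p+1}\le\gamma/2$ before the last input, whose winner must exceed $p$. So some winner exceeds $p$, and Lemma 5 gives $A$ or $D_m$ with $m\ge q$.

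*Contact at $0$, with the first group decreasing and $p\ge2$.* Proposition 6 gives $x_1<\cdots<x_q$ with probability at least $\delta$. Neuron $q$ has been moved, since $p+1$ has won, and no later neuron has been moved. The state is in $A$ or $D_q$.

*Contact at $1$.* Use the mirror images of the last two cases. If the first group is increasing, then either the state is already in $A$, or the second group is decreasing and the mirror image of Proposition 6 leads to $A$. □

**Lemma 7** *If $s>\min(\lambda,\theta)$, then $\sup_xE_x\tau_A\le C\gamma^{-s}$.*

**Proof :** Each stage below takes at most $C\gamma^{-s}$ steps and succeeds with conditional probability at least $\delta$. Lemmas 4 and 6 take any state to $A$ or, up to symmetry, to some $D_m$.

From $D_m$ apply Lemma 4 again, and follow the trajectory using Lemma 5. With probability at least $\delta$ one of three things happens.

1. The state enters $A$.
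2. For the current $m'\ge m$, the distance $1-x_{m'}$ enters $(c_0L\gamma,L\gamma]$. Unless the state is in $A$, the neurons after $m'$ are decreasing and at least two in number. The mirror image of Proposition 6 then leads to $A$.
3. The state enters $D_{m'}\cap S_p$ with $m'\ge m$. Reversed indices are excluded because $x_N\in I_1$. Here $q=m'+1$ and the first group is increasing. Lemma 6 then leads to $A$ or to $D_{m''}$ with $m''>m$.

At most $N$ repetitions reach $A$. Hence $\Pr(\tau_A\le C\gamma^{-s})\ge\delta$ from every state, and the Markov property gives the bound on the mean. □

## 5 Conclusion

For the widths considered in [7], the third interval can be removed while keeping the mean time bounded as $\gamma\to0$ exactly when $W\ge N-2$. At the other widths, two uniform intervals need a mean time $\gamma^{-\theta+o(1)}$. A third interval of probability $\gamma^\lambda$ lowers this exponent exactly when $\lambda<\theta$.

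By Theorem 2, a guarantee for $K\ge2$ separated intervals which is uniform in their width and in the initial state requires $K\ge1+(N-1)/(W+1)$, even if the input is assumed to have a density. For $N>2W+1$, or for more than two equally likely intervals, only a lower bound has been proved here, and the exact exponent is left open.

## References

[1] C. Bouton and G. Pagès. Self-organization and a.s. convergence of the one-dimensional Kohonen algorithm with non-uniformly distributed stimuli. *Stochastic Processes and Their Applications*, 47:249–274, 1993.

[2] M. Cottrell and J.-C. Fort. Étude d'un processus d'auto-organisation. *Annales de l'Institut Henri Poincaré*, 23(1):1–20, 1987.

[3] M. Cottrell, J.-C. Fort and G. Pagès. Theoretical aspects of the SOM algorithm. *Neurocomputing*, 21, 1998. arXiv:0704.1696.

[4] E. Erwin, K. Obermayer and K. Schulten. Self-organizing maps: stationary states, metastability and convergence rate. *Biological Cybernetics*, 67:35–45, 1992.

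[5] E. Erwin, K. Obermayer and K. Schulten. Self-organizing maps: ordering, convergence properties and energy functions. *Biological Cybernetics*, 67:47–55, 1992.

[6] J. A. Flanagan. Self-organization in Kohonen's SOM. *Neural Networks*, 9(7):1185–1197, 1996.

[7] J. A. Flanagan. Self-organisation in the one-dimensional SOM with a reduced width neighbourhood. In *Workshop on Self-Organizing Maps (WSOM'97)*, pages 268–273, 1997.

[8] J. A. Flanagan. Sufficient conditions for self-organisation in the one-dimensional SOM with a reduced width neighbourhood. *Neurocomputing*, 21, 1998.

[9] J. A. Flanagan. Self-organization in the one-dimensional SOM with a decreasing neighborhood. *Neural Networks*, 14, 2001.

[10] H. Kesten. Random difference equations and renewal theory for products of random matrices. *Acta Mathematica*, 131:207–248, 1973.

[11] T. Kohonen. *Self-Organizing Maps.* Springer, Berlin, Heidelberg, 1995.

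[12] A. A. Sadeghi. Self-organization property of Kohonen's map with general type of stimuli distribution. AGTM Report 181, Universität Kaiserslautern, 1997.

## Appendix

**Proposition 2** *Consider a unit SOM with a fixed number $n$ of neurons and increasing weights $y_1<\cdots<y_n$. Let $Q_k$ be the supremum, over such initial states, of the probability that none of the first $k$ inputs is below the current $y_1$. Then $Q_k^{1/k}\to0$.*

**Proof :** Put $y_{n+1}=\infty$, and let $H_j$ count those of the first $k$ inputs which are below the current $y_j$. Fix $M$. We show by downward induction that there are $\xi_j>0$ with

$$\Pr(H_j\le\xi_jk)\le(n+1-j)e^{-Mk}$$

for large $k$, uniformly in the initial state. Since $H_{n+1}=k$, we may take $\xi_{n+1}=1/2$.

The number $\min(y_j,1)$ decreases only when the input is below $y_j$, and then by at most $1$. Its total increase is thus at most $1+H_j$. An input in $[y_j,y_{j+1})$ is won by $j$ or $j+1$, and increases it by at least $a_1(\omega-y_j)$. If $B$ counts the inputs in $[y_j,y_j+\eta]$, then

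$$H_{j+1}\le H_j+\frac{1+H_j}{a_1\eta}+B .$$

Choose $\eta<1$ so small that

$$\Pr(B\ge\xi_{j+1}k/2)\le2^k\eta^{\xi_{j+1}k/2}\le e^{-Mk},$$

and put $\xi_j=a_1\eta\xi_{j+1}/5$. For large $k$, the inequalities $H_j\le\xi_jk$ and $B<\xi_{j+1}k/2$ imply $H_{j+1}\le\xi_{j+1}k$. This completes the induction, and $j=1$ gives the result. □

**Proposition 3** *For $p\le W$ and $s\ge0$ we have $n^{-1}\log\inf_yE_yZ_n^{-s}\to\Lambda_p(s)$, the infimum being over monotone $y\in[0,1]^p$.*

**Proof :** We use a contraction argument of Doeblin's type. Reflecting $[0,1]$ preserves the law of the winners, so take $y$ increasing. Add fixed points $y_0=0$ and $y_{p+1}=1$, with $\alpha_0=\alpha_{p+1}=0$, and let $g_i=y_{i+1}-y_i$. Write $\Phi_n(g)=E_yZ_n^{-s}\ge1$.

Code an input as $(j,u)$, where $\omega=y_j+ug_j$. The index $j$ has probability $g_j$, and $u$ is independently uniform on $[0,1]$. Apart from null events, the code determines the winner. By (2) the new gaps are

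$$g_i'=\begin{cases}(1-\alpha_{i+1})g_i+(\alpha_{i+1}-\alpha_i)(g_i+\cdots+g_{j-1}+ug_j),&i<j,\\ (1-u\alpha_j-(1-u)\alpha_{j+1})g_j,&i=j,\\ (1-\alpha_i)g_i+(\alpha_i-\alpha_{i+1})((1-u)g_j+g_{j+1}+\cdots+g_i),&i>j.\end{cases}$$

So $g$ is multiplied by a non-negative matrix which depends only on the code. Its columns sum to $1$ and its diagonal entries are at least $c_0$. When $j=p$, the other entries of row $0$ are at least $\phi u$. When $j=0$, the other entries of column $0$ are at least $\phi(1-u)$.

Call a block of $2k$ steps *good* if $j=p$ occurs in its first half, $j=0$ occurs in its second half, and every $u$ is in $[\xi,1-\xi]$. The matrix product over a good block has all entries at least $\delta_1=c_0^{2k}\phi^2\xi^2$. Given the past, a block is bad with probability at most $2Q_k+4k\xi$. By Proposition 2, for any $M$ this can be made at most $e^{-Mk}$, by choosing $k$ and then $\xi$.

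In particular there are fixed $k_0,\delta_0$ such that, from any state, all gaps are at least $\delta_0$ after $k_0$ steps with probability at least $1/2$. Hence

$$\inf_g\Phi_{n+k_0}(g)\ge\tfrac12\inf_{\tilde g\ge\delta_0}\Phi_n(\tilde g).\tag{5}$$

Drive an arbitrary $g$ and some $\tilde g\ge\delta_0$ by the same codes. Let $r_t$ be the largest number with $\tilde g(t)\ge r_tg(t)$ in every coordinate. Then $\delta_0\le r_t\le r_{t+1}\le1$. The non-negative vector $\tilde g(t)-r_tg(t)$ has sum $1-r_t$, so a good block multiplies $1-r_t$ by at most $1-\delta_1$.

A code sequence has density $\prod_t g_{j(t)}(t)$ when we start from $g$. Its density starting from $\tilde g$ is at least $\prod_tr_t$ times this, and it gives the same $Z_n$.

Fix $0<\eta<1$ and consider the first $b=\lfloor\eta n/2k\rfloor$ blocks. If at least half are good, then for large $n$

$$\prod_{t<n}r_t\ge\delta_0^{\eta n}\bigl(1-(1-\delta_1)^{b/2}\bigr)^n\ge\tfrac12\delta_0^{\eta n}.$$

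The contrary event has probability at most $2^be^{-Mkb/2}$. If $M$ is chosen large in terms of $\eta$ and $s$, this is at most $c_1^{sn}$ for large $n$. Since $Z_n^{-s}\le c_1^{-sn}$,

$$\Phi_n(g)\le1+2\delta_0^{-\eta n}\Phi_n(\tilde g)\le3\delta_0^{-\eta n}\Phi_n(\tilde g).$$

Combine this with (5), let $n\to\infty$, and then let $\eta\to0$. □

**Proposition 4** *Let $\mathcal K$ be a compact set and $G$ an open set of states of a unit SOM. Suppose that each $y\in\mathcal K$ is taken into $G$ by some finite input sequence, however ties are broken. Then there are $n$, $\delta$ and a compact $G'\subset G$ such that, from every $y\in\mathcal K$, the set $G'$ is reached within $n$ steps with probability at least $\delta$.*

**Proof :** The finitely many outcomes from $y$ lie in the interior of a compact set $G_y\subset G$. Let initial states and input sequences converge to $y$ and its sequence. Along a subsequence the winners are fixed, and the limit is a trajectory from $y$ for some breaking of ties. So all sufficiently near states and sequences have their outcomes in $G_y$. These sequences have positive probability, and finitely many such neighbourhoods cover $\mathcal K$. □

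**Proposition 5** *(a) For each $R\ge1$ there are $n(R)$ and $\delta$ with the following property. A unit SOM on a non-empty index set $J\subset\{1,\ldots,W+1\}$, started in $[0,R]^J$, reaches a fixed compact set of monotone states in $(0,1)^J$ in fewer than $n(R)$ steps with probability at least $\delta$.*

*(b) There are $n_1,L',\delta$ with the following property for the SOM of Theorem 1. Suppose $x_u\le2\gamma$, and $x_j>L'\gamma$ for all $j>W+1$. With probability at least $\delta$ there follows a run of at most $n_1$ left inputs, the last won by $u$, after which the neurons that started in $[0,2\gamma]$ are monotone in $I_0$.*

**Proof :** (a) Every input moves all of $J$. Repeat the input $1/2$ until all weights are within $\phi/8$ of $1/2$. Present $1$ once, and let $w$ be the winner. Now $y_j$ is within $\phi/8$ of $(1+a_{|j-w|})/2$. Every leftmost neuron is therefore farthest from $w$, and is $\min J$ or $\max J$.

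Repeat the input $0$. One such neuron $v$ wins every time, and $y_j$ is multiplied by $c_{|j-v|}$ at each step. The weights eventually become monotone in $(0,1)$. Apply Proposition 4.

(b) Put $R_0=2$, $R_{i+1}=R_ic_0^{-n(R_i)}$ and $L'=R_N$. For some $i<N$ no number $x_j/\gamma$ lies in $(R_i,R_{i+1}]$. Let $J=\{j:x_j\le R_i\gamma\}$. During $n(R_i)$ left inputs the other weights stay above $2\gamma$, so $J$ behaves as a unit SOM. Apply (a). On the resulting compact set, $u$ wins the next left input with probability bounded below, and (2) preserves monotonicity. □

**Proposition 6** *Put $L=3c_0^{-n(1)-1}$. Suppose that $2\le p\le W$, that*

$$\gamma\ge x_1>\cdots>x_p,\qquad c_0L\gamma<x_{p+1}\le L\gamma,$$

*and that $x_j>x_{p+1}$ for $j>p+1$. With probability at least $\delta$, a bounded run of left inputs ends with $x_1<\cdots<x_{p+1}$. All its winners are at most $p+1$, one of them is $p+1$, and it preserves every inequality $x_i<x_{i+1}$ with $i>p$.*

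**Proof :** First consider only the neurons $1,\ldots,p+1$, with $y=x/\gamma$. During $n(1)$ left inputs $y_{p+1}$ stays in $[3,L]$, so this neuron does not win. By Proposition 5(a), with probability at least $\delta$ the other weights reach a fixed compact set of decreasing states in $(0,1)^p$. We give a sequence leading from any such state to

$$G=\{y_1<\cdots<y_p<1<y_{p+1}\}.$$

Present the input $1$ a total of $k$ times. Neuron $1$ wins each time. Afterwards $0<1-y_j\le c_{p-1}^k$ for $j\le p$, while $d=y_{p+1}-1$ lies between $2c_p^k$ and $Lc_p^k$.

Put $\mu=c_1/(a_1+a_W/2)$. For large $k$ we have $0<1-\mu d<y_p$, so the input $1-\mu d$ is won by $p$. It gives

$$y_{p+1}-1=(c_1-a_1\mu)d=\tfrac12a_W\mu d,\qquad 1-y_j\ge a_W\mu d\quad(j\le p).$$

Neuron $p+1$ is now strictly nearest to $1$, and wins every repetition of the input $1$. Each repetition multiplies $1-y_j$ by $c_{p+1-j}$, so the state eventually enters $G$. By Proposition 4, $G$ is reached in bounded time with probability at least $\delta$.

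On any path to $G$ we have $y_{p+1}>1$ throughout, because $[0,1]$ is invariant. By (2) the neurons $j>p+1$ then stay to the right of $p+1$, never win, and keep their increasing pairs. So ignoring them was justified. Finally, $p+1$ must have won at least once, since otherwise the first $p$ weights would have stayed decreasing. □
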